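# Sharp Consistency Criteria for the Scenario Approximation of Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the approximation of a chance-constrained program by independent and identically distributed scenarios. We assume only that the program is feasible, that its random constraint set is closed and measurable, and that its objective has compact level sets. For any nondecreasing sequence of probability levels converging to the nominal one, we give a necessary and sufficient condition for consistency in probability. We also give a series test that decides almost sure consistency except at one critical value, where both outcomes occur. For Donsker classes of constraints the criteria are explicit. The unrelaxed approximation is then consistent iff either strictly feasible points approach the optimal value, or mixtures of optimal solutions meet the constraint with arbitrarily small variance. If neither holds, the infimal standard deviation of these mixtures is the sharp constant in the iterated-logarithm relaxation that restores almost sure consistency.

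**Keywords** Chance-constrained programming · Scenario approximation · Consistency · Constraint qualification · Law of the iterated logarithm

## 1 Introduction

The purpose of this paper is to determine when the scenario approximation of a chance-constrained program converges to the original program. The approximation replaces the probability of satisfying a random constraint by a frequency over $n$ independent scenarios, and the required level $\alpha$ by a level $\alpha_n\to\alpha$.

Our starting point is Theorem 5.2 of Seri and Choirat [1], which builds on [2, 3]. For closed constraints, it shows that cluster points of the scenario solutions are feasible, and it proves their optimality in two situations. In the first, the levels form a sequence $\alpha_n^\star\uparrow\alpha$ whose existence is obtained from epi-convergence along the sample path, but which is not identified. In the second, $\alpha_n=\alpha$, the constraints form a Glivenko–Cantelli class, and every feasible point is a limit of strictly feasible ones. Pagnoncelli, Ahmed and Shapiro [3] impose the last requirement at one optimal solution only, for Carathéodory constraint functions on a compact set.

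It is known that a relaxation can replace such a constraint qualification. Relaxed constraints give lower bounds on the optimal value in [4], confidence sets in [5] and consistent set estimators in [6]. The closest result is due to Tian and Royset [7, Proposition 3.13]. They penalize a slack variable and obtain almost sure convergence without a constraint qualification, provided the scale of the slack dominates $\sqrt{\log\log n/n}$.

These are sufficient conditions. We look for conditions that are also necessary, program by program. Under the closedness, compactness and feasibility hypotheses of Sect. 3, and for nondecreasing levels, Theorem 5.1 characterizes consistency in probability. It also decides almost sure consistency through a deterministic index $\Lambda$, whenever $\Lambda\ne1$. No convexity, uniqueness, constraint qualification or Glivenko–Cantelli property is assumed. The criteria show that, even without relaxation, consistency can hold in the absence of strictly feasible points. This happens when the sampling errors of different solutions offset each other, or when the sample is overfitted near a solution. To our knowledge, these characterizations are new.

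## 2 Preliminaries

When only the objective of a stochastic program is sampled, the error in the optimal value is bounded by the uniform sampling error. Almost sure rates then follow from a law of the iterated logarithm (see [8] and, for discontinuous objectives, [9]). When a constraint is sampled, an arbitrarily small error can remove all the good feasible points. What matters is whether the largest frequency near the solution set falls below $\alpha_n$.

We therefore estimate the lower tail of this maximum from both sides, with matching constants in the exponent and without entropy conditions. The upper estimate uses Poissonization. The lower one uses a change of measure, selected by duality and written as a contamination of the sample. The general plan of combining an expected supremum, a variance and a series test is familiar from the law of the iterated logarithm in Banach spaces (see, e.g., [10]). The one-sided law of large numbers that we need belongs to the epigraphical theory of [11, 12].

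Sections 3 and 4 introduce the program and its approximation. The results are stated in Sect. 5 and illustrated in Sect. 6, and Sect. 7 concludes. The proofs are in Appendix A, and the probabilistic tools in Appendix B.

Throughout, $\mathbf X\subseteq\mathbb R^d$ is closed, and $Y,Y_1,Y_2,\dots$ are independent with common law $\mathbb P$ on $(\mathbf Y,\mathcal Y)$. We also write $\mathbb P$ for their joint law, and all probability spaces are completed. The indicator of a set $B$ is $\mathbf 1_B$, an infimum over the empty set is $+\infty$, and
$$\ell_n:=\sqrt{2\log\log n/n},\qquad n\ge3 .$$

## 3 Description of the Problem

For $A\subseteq\mathbf X\times\mathbf Y$, let $A(x):=\{y:(x,y)\in A\}$ and $p(x):=\mathbb P(A(x))$. Given $\alpha\in(0,1)$, we consider
$$\min_{x\in\mathbf X}h(x),\quad\text{subject to}\quad p(x)\ge\alpha. \tag{1}$$
The following hypotheses are in force in the whole paper.

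(i) $A\in\mathcal B(\mathbf X)\otimes\mathcal Y$, and $\{x:(x,y)\in A\}$ is closed for $\mathbb P$-almost every $y$.

(ii) $h:\mathbf X\to\mathbb R$ has compact level sets $\mathbf X_t:=\{x\in\mathbf X:h(x)\le t\}$.

(iii) Program (1) has a feasible point.

By Fatou's lemma, $p$ is upper semi-continuous. Hence (1) has a finite value $v$ and a nonempty compact solution set $S$. We set
$$v^+:=\inf\{h(x):p(x)>\alpha\}\ge v .$$

A *mixture* is a finitely supported probability $\mu$ on $S$. The probability that a solution drawn from $\mu$ satisfies the constraint in scenario $y$ is
$$q_\mu(y):=\sum_x\mu(x)\mathbf 1_{A(x)}(y).$$
Let $\sigma(\mu)$ be the standard deviation of $q_\mu(Y)$, and let
$$\rho:=\inf_\mu\sigma(\mu)\in[0,1/2].$$

**Definition 3.1** Program (1) is *regular* iff $v^+=v$. It is *balanced* iff $\rho=0$.

**Remark 3.1** (i) Hypothesis (vi) of [1, Theorem 5.2] is the inclusion
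$$\{x:p(x)\ge\alpha\}\subseteq\operatorname{cl}\{x:p(x)>\alpha\}. \tag{2}$$
It implies regularity when $h$ is continuous.

(ii) If the program is not regular, then $p=\alpha$ on $S$ and $\rho\le\sqrt{\alpha(1-\alpha)}$, with equality if the solution is unique.

## 4 Approximation Schemes

Let $p_n(x):=n^{-1}\sum_{i=1}^n\mathbf 1_{A(x)}(Y_i)$, and let $\alpha_n\to\alpha$ be deterministic. The scenario program is
$$\min_{x\in\mathbf X}h(x),\quad\text{subject to}\quad p_n(x)\ge\alpha_n. \tag{3}$$
We denote its value by $v_n$ and its solution set by $S_n$. The value is attained whenever it is finite. The scheme is *unrelaxed* if $\alpha_n=\alpha$ for all $n$.

**Definition 4.1** The scheme is *strongly consistent* iff $v_n\to v$ almost surely, and *weakly consistent* iff $v_n\to v$ in probability.

For a nonempty compact set $U\subseteq\mathbf X$, put
$$M_n(U):=\max_{x\in U}p_n(x),\qquad m_n(U):=\mathbb E M_n(U).$$
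For $x\in S$ and $\delta>0$, the *expected margin* near $x$ is
$$e_n(x,\delta):=m_n(U(x,\delta))-\alpha_n,\qquad U(x,\delta):=\{x'\in\mathbf X_{v+\delta}:\|x'-x\|\le\delta\}.$$
It is nonnegative when $\alpha_n\le\alpha$.

**Definition 4.2** Let $\alpha_n\le\alpha$. If $\rho>0$, the *standardized margin* is
$$r_n(\delta):=\sup_\mu\frac{\sum_x\mu(x)e_n(x,\delta)}{\sigma(\mu)}.$$
If $\rho=0$, we set $r_n(\delta):=+\infty$. The *consistency index* is $\Lambda:=\inf_{\delta>0}\Lambda(\delta)$, where
$$\Lambda(\delta):=\sup\Big\{s>0:\sum_n\frac1n\exp\Big(-\frac{n\,r_n(\delta)^2}{2s^2}\Big)<\infty\Big\},\qquad\sup\varnothing:=0 .$$

Both $r_n(\delta)$ and $\Lambda(\delta)$ are nondecreasing in $\delta$. Comparison with the series $\sum_n n^{-1}(\log n)^{-a}$ gives
$$\liminf_n\frac{r_n(\delta)}{\ell_n}\le\Lambda(\delta)\le\limsup_n\frac{r_n(\delta)}{\ell_n}. \tag{4}$$

## 5 Main Results

### 5.1 General Programs

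**Theorem 5.1** *Suppose that hypotheses* (i)–(iii) *hold and that $\alpha_n\to\alpha$.*

(a) *Almost surely,*
$$v\le\liminf_nv_n\le\limsup_nv_n\le v^+,$$
*and every cluster point of a sequence of feasible points of* (3) *is feasible for* (1). *If the scheme is strongly (resp. weakly) consistent, then $\sup_{x\in S_n}\operatorname{dist}(x,S)\to0$ almost surely (resp. in probability).*

*Suppose, in addition, that $(\alpha_n)_n$ is eventually nondecreasing.*

(b) *The scheme is weakly consistent iff $\sqrt n\,r_n(\delta)\to\infty$ for every $\delta>0$.*

(c) *If $\Lambda>1$, the scheme is strongly consistent. If $\Lambda<1$, then $\limsup_nv_n>v$ almost surely.*

**Remark 5.1** (i) Statement (a) is a consequence of the known one-sided law of large numbers. With Remark 3.1(i), it gives the conclusions of statements (a) and (c) of [1, Theorem 5.2], without the Glivenko–Cantelli hypothesis. The new content of Theorem 5.1 lies in (b) and (c).

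(ii) Regular programs and balanced programs have $\Lambda=\infty$. For the others, the margin splits as
$$e_n(x,\delta)=(\alpha-\alpha_n)+\big(m_n(U(x,\delta))-\alpha\big).$$
The first term is the relaxation, and the second is the expected gain from overfitting near $x$. Example 6.2 shows that the second term alone can decide the outcome.

(iii) When $\Lambda=1$, strong consistency may hold or fail; see Remark 5.3.

The next corollary replaces the unspecified levels of [1, Theorem 5.2(b)] by explicit ones.

**Corollary 5.1** *Under* (i)–(iii), *if $\alpha_n\to\alpha$ and $\liminf_n(\alpha-\alpha_n)/\ell_n>\rho$, then the scheme is strongly consistent.*

### 5.2 Programs of Moderate Complexity

The criteria become explicit under the following hypothesis.

(iv) For every nonempty compact $U\subseteq\mathbf X$, $\ \mathbb E\sup_{x\in U}(p_n(x)-p(x))=o(\ell_n)$.

If $\{A(x):x\in\mathbf X\}$ is a $\mathbb P$-Donsker class, this expectation is $O(n^{-1/2})$ (see [13, Lemma 2.3.11]). This covers Vapnik–Chervonenkis classes under the usual measurability conditions.

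For $t\ge v$, define $\rho(t)$ as $\rho$, but with mixtures supported by $\{x\in\mathbf X_t:p(x)\ge\alpha\}$. Let $v^{\mathrm b}:=\inf\{t\ge v:\rho(t)=0\}$.

**Corollary 5.2** *Suppose that* (i)–(iv) *hold.*

(a) *The unrelaxed scheme is strongly consistent iff the program is regular or balanced. Moreover, for this scheme, almost surely*
$$\liminf_nv_n=v,\qquad\limsup_nv_n=\min\{v^+,v^{\mathrm b}\}.$$

(b) *Let the program be neither regular nor balanced, let $(\alpha_n)_n$ be eventually nondecreasing, and let $(\alpha-\alpha_n)/\ell_n\to\lambda<\infty$. Then $\Lambda=\lambda/\rho$. Hence strong consistency holds if $\lambda>\rho$ and fails if $\lambda<\rho$.*

(c) *Let the program be neither regular nor balanced, let $\alpha_n\to\alpha$ be eventually nondecreasing, and let the expectation in* (iv) *be $O(n^{-1/2})$. Then the scheme is weakly consistent iff $\sqrt n(\alpha-\alpha_n)\to\infty$.*

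**Remark 5.2** Under (i), (iii) and (iv), inclusion (2) is necessary and sufficient for the unrelaxed scheme to be strongly consistent for *every* continuous objective satisfying (ii). Indeed, if (2) fails at $\bar x$, the program with objective $\|x-\bar x\|$ is neither regular nor balanced. For a *given* objective, neither (2) nor regularity is necessary, as Example 6.1 shows.

### 5.3 Levels That Work for All Programs

If the same levels must serve for all programs, the answer follows directly from Theorem 5.1(a) and the classical test of Feller [14].

**Corollary 5.3** *Let $\alpha_n=\alpha-\varphi_n\sqrt{\alpha(1-\alpha)/n}\to\alpha$, with $(\varphi_n)_n$ positive and nondecreasing. The scheme is strongly consistent for every program satisfying* (i)–(iii) *iff*
$$\sum_n\frac{\varphi_n}{n}e^{-\varphi_n^2/2}<\infty .$$

**Remark 5.3** Take $\mathbf X=\{0\}$, $p(0)=\alpha$ and $\varphi_n^2=2\log\log n+\kappa\log\log\log n$ for large $n$. Then $\Lambda=1$ for every $\kappa$, by (4). By Feller's test, the scheme is strongly consistent iff $\kappa>3$.

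## 6 Two Examples

In both examples $\alpha=1/2$ and $p\equiv1/2$. There is thus no strictly feasible point, and the results for the unrelaxed scheme in [1, 3] do not give consistency.

**Example 6.1** Let $Y$ be uniform on the unit circle, and let $\mathbf X$ be a closed arc of that circle with angle $\omega$. Take $h\equiv0$ and the constraint $x^{\mathrm T}Y\ge0$. Half-planes form a Donsker class.

If $\omega\ge\pi$, the uniform mixture of two antipodal points has $q_\mu=1/2$ almost surely. The program is balanced, and the unrelaxed scheme is strongly consistent.

If $\omega<\pi$, then with probability $1-\omega/\pi$ a scenario is satisfied either by all points of $\mathbf X$ or by none. On this event $|q_\mu-1/2|=1/2$ for every $\mu$. Outside it, the uniform mixture of the two endpoints has $q_\mu=1/2$. Hence
$$\rho=\tfrac12\sqrt{1-\omega/\pi}.$$
The unrelaxed scheme is not even weakly consistent. The levels $1/2-\lambda\ell_n$ give strong consistency for $\lambda>\rho$, but not for $\lambda<\rho$.

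**Example 6.2** Let $Y=(\xi,\kappa,\zeta_1,\zeta_2,\dots)$ have independent components. The variables $\xi$ and $\zeta_i$ are uniform on $\{0,1\}$, and $\mathbb P(\kappa=k)=2^{-k}$ for $k\ge1$. Fix $\lambda>0$ and put $J_k:=\lceil\exp(\lambda^22^k\log k)\rceil$.

Let $\mathbf X$ consist of $0$ and of distinct points $x_{k,i}\in(2^{-k},2^{-k+1}]$, for $k\ge1$ and $1\le i\le J_k$. Take $h(x)=x$ and
$$A(0):=\{\xi=1\},\qquad A(x_{k,i}):=\{\kappa\ne k,\ \xi=1\}\cup\{\kappa=k,\ \zeta_i=1\}.$$
The sets $A(x_{k,i})$ and $A(0)$ differ only on $\{\kappa=k\}$. It follows that (i) holds and that the class is Glivenko–Cantelli. Also, $S=\{0\}$ and $\rho=1/2$.

We show in Appendix A that the unrelaxed scheme has $r_n(\delta)\sim\lambda\ell_n$ for every $\delta$, so that $\Lambda=\lambda$. It is therefore weakly consistent for every $\lambda>0$. It is strongly consistent for $\lambda>1$, but not for $\lambda<1$. In particular, (iv) cannot be replaced by the Glivenko–Cantelli property in Corollary 5.2.

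## 7 Concluding Remarks

For closed chance constraints, independent and identically distributed scenarios and nondecreasing levels, one deterministic sequence governs the consistency of the scenario approximation. It settles weak consistency in all cases, and strong consistency whenever $\Lambda\ne1$. We have not obtained a finer test at $\Lambda=1$ for general programs. Nor do our criteria cover dependent scenarios, several separate chance constraints, or levels above $\alpha$ in programs that are not regular.

## Appendix A: Proofs

After removing a null set, we may assume that the sections in (i) are closed for every $y$. Measurability is discussed in Sect. B.1.

**Lemma A.1** *Let $U\subseteq\mathbf X$ be nonempty and compact.*

(a) *For every $\varepsilon>0$ there is an integer $I$ such that, for all $n$ and all probabilities $\mathbb Q$ with $d\mathbb Q/d\mathbb P\le2$,*
$$\mathbb E_{\mathbb Q}M_n(U)\le\sup_{x\in U}\mathbb Q(A(x))+\varepsilon+I/\sqrt n ,$$
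*where $\mathbb E_{\mathbb Q}$ refers to sampling from $\mathbb Q$.*

(b) *$M_n(U)\to\max_Up$ almost surely, and $m_n(U)$ is nonincreasing with the same limit.*

*Proof* Let $z\in U$. By closedness, the sets $\bigcup\{A(x):x\in U,\ \|x-z\|\le\eta\}$ decrease to $A(z)$ as $\eta\downarrow0$. By compactness, there are $z_1,\dots,z_I\in U$ and sets $B_i\supseteq A(z_i)$ such that $\mathbb P(B_i\setminus A(z_i))\le\varepsilon/2$ and each $A(x)$, $x\in U$, lies in some $B_i$.

Thus $M_n(U)$ is at most the largest of the $I$ frequencies of the sets $B_i$. Each frequency has variance at most $1/n$, and $\mathbb Q(B_i)\le\mathbb Q(A(z_i))+\varepsilon$. This gives (a).

The strong law, applied to the $B_i$ and to a maximizer of $p$, gives the limit in (b). Finally, $M_{n+1}(U)$ is at most the average of the $n+1$ maxima obtained by deleting one scenario. Hence $m_{n+1}(U)\le m_n(U)$, as in [15]. □

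**Lemma A.2** *For every $\eta>0$ there is $\delta'>0$ such that, almost surely for all large $n$, no feasible point of* (3) *lies in $\{x\in\mathbf X_{v+\delta'}:\operatorname{dist}(x,S)\ge\eta\}$.*

*Proof* The compact sets $\{x\in\mathbf X_{v+\delta'}:\operatorname{dist}(x,S)\ge\eta,\ p(x)\ge\alpha\}$ decrease to the empty set as $\delta'\downarrow0$. So one of them is empty. The set in the statement is then either empty, or compact with $\max p<\alpha$, and Lemma A.1(b) applies. □

*Proof of Theorem 5.1(a)* For rational $t<v$, either $\mathbf X_t$ is empty or $\max_{\mathbf X_t}p<\alpha$. Lemma A.1(b) then gives $\liminf_nv_n\ge v$. Any point with $p(x)>\alpha$ is almost surely feasible for (3) for all large $n$. Applying this to a minimizing sequence for $v^+$ gives $\limsup_nv_n\le v^+$.

The relatively open set $\{p<\alpha\}$ is covered by the interiors of countably many compact balls of $\mathbf X$ on which $\max p<\alpha$. Almost surely, each of these balls eventually contains no feasible point of (3). This proves the claim on cluster points. The last claim follows from Lemma A.2, since $S_n\subseteq\mathbf X_{v+\delta'}$ when $v_n\le v+\delta'$. □

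### A.1 Reduction to the Remaining Case

Changing finitely many levels, we assume that $(\alpha_n)_n$ is nondecreasing. Then $\alpha_n\le\alpha$, and $r_n(\delta)$ is nonincreasing in $n$ by Lemma A.1(b).

Suppose first that the program is regular. It is then strongly consistent by (a). There are strictly feasible points $x_j$ with $h(x_j)\to v$, and they have a cluster point $x\in S$. Every $U(x,\delta)$ contains some $x_j$, so $e_n(x,\delta)\ge p(x_j)-\alpha>0$ for all $n$. Thus $\sqrt n\,r_n(\delta)\to\infty$ and $\Lambda=\infty$.

Suppose next that the program is balanced. For every mixture, $M_n(S)\ge n^{-1}\sum_iq_\mu(Y_i)$, and this average has mean at least $\alpha$. By Chebyshev's inequality,
$$\mathbb P\{M_n(S)<\alpha-u\}\le\frac{\sigma(\mu)^2}{nu^2},\qquad u>0 .$$
Taking the infimum over $\mu$ gives $M_n(S)\ge\alpha$ almost surely. Hence $v_n\le v$, and the scheme is strongly consistent. Here $r_n(\delta)=\Lambda=\infty$ by definition.

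Statements (b) and (c) therefore hold in these two cases. **Until the end of Sect. A.3 we assume $\rho>0$, $v^+>v$ and $0<\delta<v^+-v$.** Then $p=\alpha$ on $S$ and $p\le\alpha$ on $\mathbf X_{v+\delta}$. Moreover,
$$0\le r_n(\delta)\le\frac{m_n(\mathbf X_{v+\delta})-\alpha_n}{\rho}\longrightarrow0 .$$

Define
$$\bar A(x,\delta):=\bigcup_{x'\in U(x,\delta)}A(x'),\qquad\gamma(\delta):=\sup_{x\in S}\mathbb P(\bar A(x,\delta))-\alpha .$$
We claim that $\gamma(\delta)\to0$ as $\delta\downarrow0$. Given $\varepsilon>0$, for each $z\in S$ choose $\delta_z$ with $\mathbb P(\bar A(z,2\delta_z))\le\alpha+\varepsilon$. Cover $S$ by finitely many balls with centers $z$ and radii $\delta_z$. If $\delta$ is below all these radii, every $U(x,\delta)$ lies in one of the sets $U(z,2\delta_z)$. Hence $\gamma(\delta)\le\varepsilon$.

### A.2 Sufficiency

For a mixture $\mu$, put
$$W_n:=\sum_x\mu(x)M_n(U(x,\delta)),\qquad w_n:=\mathbb EW_n .$$
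The sequence $(w_n)_n$ is nonincreasing, $w_n\ge\alpha$, and $w_n-\alpha_n=\sum_x\mu(x)e_n(x,\delta)$. Furthermore,
$$v_n>v+\delta\quad\Longrightarrow\quad W_n<\alpha_n . \tag{5}$$

**Lemma A.3** *Let $\varepsilon,\eta\in(0,1/3)$, and let $2\gamma(\delta)\le\varepsilon\rho^2$. There are positive constants $u_0,n_0,C$ such that, for all mixtures $\mu$, all $n\ge n_0$, $n'\ge(1+\eta)n$ and $0<u\le u_0$,*
$$\mathbb P\{W_n\le w_{n'}-u\}\le C\exp\Big(-\frac{(1-3\varepsilon)nu^2}{2\sigma(\mu)^2}\Big). \tag{6}$$
*Moreover, for all $1\le m<N$ and $u>0$,*
$$\mathbb P\Big\{\min_{m\le n\le N}W_n\le W_N-u\Big\}\le\exp\Big(-\frac{2u^2m^2}{N-m}\Big). \tag{7}$$

*Proof* Let $Z_k:=kW_k$ and $Z_0:=0$. This is a symmetric function of the scenarios. Adding a scenario $y$ increases it by an amount between $0$ and
$$\bar q(y):=\sum_x\mu(x)\mathbf 1_{\bar A(x,\delta)}(y).$$
Put $V:=\mathbb E\bar q(Y)^2$ and $\beta^2:=V-\alpha^2$. We have $q_\mu\le\bar q\le1$, $\mathbb Eq_\mu=\alpha$ and $\mathbb E(\bar q-q_\mu)\le\gamma(\delta)$. Therefore
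$$\rho^2\le\sigma(\mu)^2\le\beta^2\le\sigma(\mu)^2+2\gamma(\delta)\le(1+\varepsilon)\sigma(\mu)^2 .$$

Take $u_0:=\rho^2\min\{\eta/2,\varepsilon\rho^2\}$ and $a:=\alpha u/\beta^2$, so that $a\le\eta/2$ and $a\le\varepsilon\beta^2$. Let $\Pi$ be a Poisson variable with mean $\nu:=n(1+a)$, independent of the scenarios, and write $w:=w_{n'}$. By the monotonicity of $(w_k)_k$,
$$\mathbb EZ_\Pi\ge w\,\mathbb E[\Pi\mathbf 1_{\{\Pi\le n'\}}]\ge\nu w-1$$
for $n\ge n_0(\eta)$. Indeed, $\mathbb E[\Pi\mathbf 1_{\{\Pi>n'\}}]=\nu\,\mathbb P\{\Pi\ge n'\}$ tends to zero uniformly when $\nu\le(1+\eta/2)n$ and $n'\ge(1+\eta)n$. Since $w\ge\alpha$,
$$\mathbb EZ_\Pi-n(w-u)\ge z-1,\qquad z:=n(a\alpha+u)=nuV/\beta^2 .$$

On $\{\Pi\le n\}$ we have $Z_\Pi\le Z_n$. We apply Lemma B.1 and use $(z-1)_+^2\ge z^2-2z$ and $z/(\nu V)\le u/\beta^2\le1$. This gives
$$\mathbb P\{W_n\le w-u\}\,\mathbb P\{\Pi\le n\}\le\exp\Big(-\frac{(z-1)_+^2}{2\nu V}\Big)\le\exp\Big(1-\frac{nu^2V}{2\beta^4(1+a)}\Big).$$

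Let $\Pi_0$ be Poisson with mean $n$. Then $\mathbb P\{\Pi=j\}=\mathbb P\{\Pi_0=j\}e^{-na}(1+a)^j$. Summing over $n-\sqrt n\le j\le n$, and using $a-a^2/2\le\log(1+a)\le a$, we get
$$\mathbb P\{\Pi\le n\}\ge c_0\exp\Big(-\frac{nu^2\alpha^2}{2\beta^4}-a\sqrt n\Big).$$
Here $c_0:=\inf_n\mathbb P\{n-\sqrt n\le\Pi_0\le n\}$ is positive by the central limit theorem. Finally,
$$\frac V{1+a}-\alpha^2\ge\beta^2-a\ge(1-\varepsilon)\beta^2,\qquad a\sqrt n\le\frac{\varepsilon nu^2}{2\beta^2}+\frac1{2\varepsilon\rho^2}.$$
Hence $\mathbb P\{W_n\le w-u\}\le C\exp(-(1-2\varepsilon)nu^2/(2\beta^2))$. This implies (6), because $(1-2\varepsilon)/(1+\varepsilon)\ge1-3\varepsilon$.

For (7) we use the martingale of Serfling [16]. By exchangeability, it is enough to fix scenarios $y_1,\dots,y_N$ and to list them in uniformly random order. For each $x$ in the support of $\mu$, choose a maximizer $\hat x$ of $p_N$ on $U(x,\delta)$. Put $z_i:=\sum_x\mu(x)\mathbf 1_{A(\hat x)}(y_i)\in[0,1]$, and let $\bar z_n$ be the average of the first $n$ of these numbers in the random order.

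Then $W_n\ge\bar z_n$ and $W_N=\bar z_N$. The sequence $\bar z_N,\bar z_{N-1},\dots,\bar z_m$ is a martingale, and each of its $N-m$ increments lies conditionally in an interval of length at most $1/m$. The maximal inequality of Sect. B.2 gives (7). □

*Proof of sufficiency in Theorem 5.1(b)* For each $n$, choose $\mu$ with $w_n-\alpha_n\ge\rho\,r_n(\delta)/2$. Changing one scenario changes $W_n$ by at most $1/n$. By (5) and the bounded differences inequality,
$$\mathbb P\{v_n>v+\delta\}\le\exp\big(-n\rho^2r_n(\delta)^2/2\big)\longrightarrow0 .$$
Together with (a), this gives weak consistency. □

*Proof of Theorem 5.1(c) for $\Lambda>1$* Fix $s\in(1,\Lambda)$, and choose $\varepsilon\in(0,1/3)$ so that
$$\chi:=(1-3\varepsilon)(1-\varepsilon)^4\ge(1+\varepsilon)^3s^{-2}.$$
Let $\eta:=\varepsilon^2\rho^2/3$, and let $\delta$ be small enough for Lemma A.3. Put $n_k:=\lfloor(1+2\eta)^k\rfloor$. For large $k$, we have $1+\eta\le n_{k+1}/n_k\le1+3\eta\le1+\varepsilon$.

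Write $R_k:=r_{n_{k+2}}(\delta)$. This number is positive, since otherwise $r_n(\delta)$ would vanish eventually and $\Lambda$ would be zero. Choose a mixture $\mu_k$, and use it to define $W_n$ and $w_n$, so that
$$u_k:=w_{n_{k+2}}-\alpha_{n_{k+2}}\ge(1-\varepsilon)\sigma(\mu_k)R_k .$$
Note that $u_k\le R_k\to0$.

Suppose that $v_n>v+\delta$ for some $n\in[n_k,n_{k+1}]$. By (5), $W_n<\alpha_{n_{k+2}}=w_{n_{k+2}}-u_k$. So one of the following events occurs:
$$W_{n_{k+1}}\le w_{n_{k+2}}-(1-\varepsilon)u_k,\qquad\min_{n_k\le n\le n_{k+1}}W_n\le W_{n_{k+1}}-\varepsilon u_k .$$
For large $k$, (6) bounds the probability of the first by $C\exp(-\chi n_kR_k^2/2)$. By (7), the probability of the second is at most
$$\exp\Big(-\frac{2\varepsilon^2u_k^2n_k}{3\eta}\Big)\le\exp\big(-2(1-\varepsilon)^2n_kR_k^2\big).$$
Since $n_{k+3}\le(1+\varepsilon)^3n_k$, the sum of the two bounds is at most
$$(C+1)\exp\Big(-\frac{n_{k+3}R_k^2}{2s^2}\Big)\le C'\sum_{n_{k+2}\le n<n_{k+3}}\frac1n\exp\Big(-\frac{n\,r_n(\delta)^2}{2s^2}\Big).$$
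The last step uses $r_n(\delta)\le R_k$ on this range, and the fact that $\sum1/n$ over the range is bounded away from zero.

The right-hand side is summable in $k$, because $s<\Lambda(\delta)$. By the Borel–Cantelli lemma, $\limsup_nv_n\le v+\delta$ almost surely. Let $\delta\downarrow0$ along a sequence and use (a). □

### A.3 Necessity

Given $\delta$, choose $x_1,\dots,x_J\in S$ such that every point of $S$ is within $\delta/2$ of one of them. Put $U_j:=U(x_j,\delta)$ and $K:=\bigcup_jU_j$. Apply Lemma A.2 with $\eta=\delta/2$, taking $\delta'\le\delta$. Every point of $\mathbf X_{v+\delta'}$ within $\delta/2$ of $S$ lies in $K$. Hence, almost surely for all large $n$,
$$M_n(K)<\alpha_n\quad\Longrightarrow\quad v_n>v+\delta' . \tag{8}$$

**Lemma A.4** *Let $\varepsilon\in(0,1)$. For every sufficiently small $\delta$, there is $c\in(0,1]$ such that, for all large $n$,*
$$\mathbb P\{M_{n'}(K)\le\alpha_n-c\tau_n\}\ge c\exp\big(-(1+\varepsilon)^7n\,r_n(\delta)^2/2\big),$$
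*where $n':=\lceil(1+\varepsilon)n\rceil$ and $\tau_n:=r_n(\delta)+n^{-1/2}$.*

*Proof* Put $b:=\varepsilon\rho/4$, and let $\delta$ satisfy $\sqrt{2\gamma(\delta)}\le b/3$. Let $f_j:=\mathbf 1_{A(x_j)}-\alpha$, and let $\mathcal G$ be the unit ball of the span of $f_1,\dots,f_J$ in $L^2(\mathbb P)$. Its elements have mean zero. Since the span is a finite-dimensional space of bounded functions, we can choose $L\ge3/(4b)$ such that $|g|\le L$ almost everywhere for all $g\in\mathcal G$.

Let $I$ be given by Lemma A.1(a), with tolerance $b/(3L)$, for all the sets $U_j$. Choose $D\ge1$ such that $bD\ge2(I+1)$ and $Je^{-b^2D^2/8}\le1/2$. None of these constants depends on $n$. Write
$$r:=r_n(\delta),\qquad e_j:=e_n(x_j,\delta),\qquad\theta:=(1+\varepsilon)r+D/\sqrt n .$$
Then $\theta\ge\tau_n$, and $L\theta\le\varepsilon/4$ for large $n$.

*Step 1: choice of a direction.* By the minimax theorem, with $\mu$ ranging over the mixtures of $x_1,\dots,x_J$,
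$$\max_{g\in\mathcal G}\min_j\big(\theta\langle g,f_j\rangle-e_j\big)=\min_\mu\Big(\theta\sigma(\mu)-\sum_j\mu(x_j)e_j\Big)\ge(\theta-r)\rho\ge2b\theta .$$
Fix $g\in\mathcal G$ such that
$$\theta\langle g,f_j\rangle\ge e_j+2b\theta,\qquad j=1,\dots,J. \tag{9}$$

*Step 2: the contaminating law.* Let $d\mathbb Q:=(1-g/L)\,d\mathbb P$. This is a probability with density at most $2$. For $x\in U_j$, put $\Delta:=\alpha-p(x)\ge0$. Both $A(x)$ and $A(x_j)$ lie in $\bar A(x_j,\delta)$, so their symmetric difference has probability at most $2\gamma(\delta)+\Delta$. By the Cauchy–Schwarz inequality and the bound $\sqrt\Delta-L\Delta\le1/(4L)$,
$$L\big(\mathbb Q(A(x))-\alpha\big)\le-L\Delta-\langle g,f_j\rangle+\sqrt{2\gamma(\delta)}+\sqrt\Delta\le-\langle g,f_j\rangle+\frac{2b}3 .$$
Lemma A.1(a) now gives, for all $k\ge1$,
$$\mathbb E_{\mathbb Q}[kM_k(U_j)]\le k\Big(\alpha-\frac{\langle g,f_j\rangle-b}{L}\Big)+I\sqrt k . \tag{10}$$

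*Step 3: the contaminated sample.* Draw $n'$ scenarios from
$$\mathbb P_\theta:=(1-\theta g)\mathbb P=(1-L\theta)\mathbb P+L\theta\,\mathbb Q .$$
The number $N$ of scenarios drawn from the component $\mathbb Q$ is binomial with parameters $n'$ and $L\theta\le\varepsilon/4$. Since $n'-n\ge\varepsilon n'/2$, the event $\{n'-N<n\}$ has probability at most $e^{-n'\varepsilon^2/8}\le n^{-1/2}$ for large $n$. Outside this event, $m_{n'-N}(U_j)\le m_n(U_j)$.

The largest count over $U_j$ is at most the sum of the largest counts in the two subsamples. Conditioning on $N$ and using (10), we obtain
$$\mathbb E_\theta M_{n'}(U_j)\le(1-L\theta)m_n(U_j)+L\theta\alpha-\theta\big(\langle g,f_j\rangle-b\big)+\frac{I+1}{\sqrt n}.$$
Now $m_n(U_j)=\alpha_n+e_j\ge\alpha$. By (9) and the choice of $D$, the right-hand side is at most
$$\alpha_n-b\theta+\frac{I+1}{\sqrt n}\le\alpha_n-\frac{b\theta}2 .$$
Let $E:=\{M_{n'}(K)\le\alpha_n-b\theta/4\}$. The bounded differences inequality and a union bound over $j$ give
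$$\mathbb P_\theta(E)\ge1-Je^{-b^2D^2/8}\ge\tfrac12 .$$

*Step 4: return to $\mathbb P$.* Since $|\theta g|\le\varepsilon/4$, $\mathbb Eg=0$ and $\mathbb Eg^2\le1$, Taylor's formula yields
$$\mathbb E(1-\theta g)^{1+\varepsilon}\le\exp\big(\varepsilon(1+\varepsilon)^2\theta^2/2\big).$$
By Hölder's inequality,
$$\tfrac12\le\mathbb P_\theta(E)\le\mathbb P(E)^{\varepsilon/(1+\varepsilon)}\big(\mathbb E(1-\theta g)^{1+\varepsilon}\big)^{n'/(1+\varepsilon)}.$$
Therefore
$$\mathbb P(E)\ge2^{-(1+\varepsilon)/\varepsilon}\exp\big(-(1+\varepsilon)^2n'\theta^2/2\big).$$
It remains to use $n'\le(1+\varepsilon)^2n$ for large $n$, together with $\theta^2\le(1+\varepsilon)^3r^2+(1+1/\varepsilon)D^2/n$. □

*Proof of necessity in Theorem 5.1(b)* Suppose that $\sqrt n\,r_n(\delta)$ is bounded along a subsequence for some $\delta$. The same then holds for all smaller $\delta$. Apply Lemma A.4 with $\varepsilon=1/2$. Since $\alpha_n\le\alpha_{n'}$, the probability of $\{M_{n'}(K)<\alpha_{n'}\}$ is bounded away from zero along the subsequence. By (8), $\mathbb P\{v_n>v+\delta'\}$ does not tend to zero. □

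*Proof of Theorem 5.1(c) for $\Lambda<1$* Fix $s\in(\Lambda,1)$ and $\varepsilon\in(0,1)$ with $(1+\varepsilon)^9\le s^{-2}$. Take $\delta$ so small that $\Lambda(\delta)<s$ and Lemma A.4 applies. Put
$$n_k:=\lfloor(1+\varepsilon)^k\rfloor,\qquad\pi_k:=\exp\big(-(1+\varepsilon)^7n_kr_{n_k}(\delta)^2/2\big).$$
For large $k$ and $n_{k-1}<n\le n_k$, monotonicity gives $n\,r_n(\delta)^2\ge(1+\varepsilon)^{-2}n_kr_{n_k}(\delta)^2$. Hence $\exp(-n\,r_n(\delta)^2/(2s^2))\le\pi_k$ on this range. Since $s>\Lambda(\delta)$ and $\sum1/n$ over the range is bounded, we get $\sum_k\pi_k=\infty$.

Let $N_k:=\lceil(1+\varepsilon)n_k\rceil$. Given $\omega>0$, choose an integer $T$ such that $N_{k-T}\le\omega N_k$ for large $k$. The series $\sum\pi_k$ diverges along some residue class modulo $T$. From now on, $k$ is large and belongs to this class.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the $Y_i$ with $i>N_{k-T}$, and define
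$$F_k:=M_{N_k}(K),\qquad\tilde F_k:=\mathbb E[F_k\mid\mathcal F_k].$$
The variables $\tilde F_k$ depend on disjoint blocks of scenarios, so they are independent. Apply the bounded differences inequality to the first $N_{k-T}$ scenarios. If $\omega$ has been chosen small enough in terms of $c$ and $\varepsilon$, we obtain
$$\mathbb P\big\{|F_k-\tilde F_k|\ge c\tau_{n_k}/2\ \big|\ \mathcal F_k\big\}\le2\exp\Big(-\frac{c^2\big(n_kr_{n_k}(\delta)^2+1\big)}{2\omega}\Big)\le\frac{c\pi_k}2\le\frac12 . \tag{11}$$

By Lemma A.4 and (11), the independent events
$$E_k:=\{\tilde F_k\le\alpha_{n_k}-c\tau_{n_k}/2\}$$
have probability at least $c\pi_k/2$. Almost surely, infinitely many of them occur.

For $l\le k\le l'$, let $H_k$ be the event that $E_k$ is the last of these events to occur with index in $[l,l']$. The $H_k$ are disjoint, and $H_k\in\mathcal F_k$. By (11), $\mathbb P(H_k\cap\{F_k<\alpha_{n_k}\})\ge\mathbb P(H_k)/2$. Summing over $k$,
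$$\mathbb P\Big(\bigcup_{l\le k\le l'}\{F_k<\alpha_{n_k}\}\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{l\le k\le l'}E_k\Big).$$
Let $l'\to\infty$ and then $l\to\infty$. With probability at least $1/2$, we have $M_{N_k}(K)<\alpha_{n_k}\le\alpha_{N_k}$ infinitely often. By (8), $\limsup_nv_n\ge v+\delta'$ with probability at least $1/2$.

This event is invariant under finite permutations of the scenarios. By the Hewitt–Savage law, it has probability one. □

### A.4 Corollaries and Example 6.2

*Proof of Corollary 5.1* Choose $\lambda>\rho$ such that $\alpha_n\le\alpha-\lambda\ell_n$ eventually. Lowering the level can only lower $v_n$. By Theorem 5.1(a), it is therefore enough to treat the eventually increasing levels $\alpha-\lambda\ell_n$. If $\rho=0$, then $\Lambda=\infty$. Otherwise $r_n(\delta)\ge\lambda\ell_n/\rho$, and (4) gives $\Lambda>1$. □

*Proof of Corollary 5.2* Suppose that the program is neither regular nor balanced, and let $\delta<v^+-v$. Denote by $d_n$ the expectation in (iv) for $U=\mathbf X_{v+\delta}$. Since $p\le\alpha$ on this set,
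$$\alpha-\alpha_n\le e_n(x,\delta)\le\alpha-\alpha_n+d_n,\qquad x\in S .$$
Consequently,
$$\frac{\alpha-\alpha_n}\rho\le r_n(\delta)\le\frac{\alpha-\alpha_n+d_n}\rho .$$
Statements (b) and (c) follow from (4) and Theorem 5.1. The equivalence in (a) follows from (b) with $\lambda=0$ and from Sect. A.1.

Now let $\alpha_n=\alpha$. For a fixed $x\in S$, the law of the iterated logarithm shows that $p_n(x)\ge\alpha$ infinitely often. Hence $\liminf_nv_n=v$.

For $t\ge v$, consider the objective $\max\{h,t\}$. Its program has value $t$, solution set $\{x\in\mathbf X_t:p(x)\ge\alpha\}$ and scenario value $\max\{v_n,t\}$. If $\rho(t)=0$, this program is balanced, so $v_n\le t$ almost surely. If $t<\min\{v^+,v^{\mathrm b}\}$, it is neither regular nor balanced, so its index is zero and $\limsup_nv_n>t$ almost surely. Taking countably many $t$ and using Theorem 5.1(a) gives the formula for the upper limit. □

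*Proof of Corollary 5.3* Suppose that the series converges, and fix $x\in S$. Almost surely, $p_n(x)\ge\alpha_n$ for all large $n$. This follows from the strong law if $p(x)>\alpha$, and from Feller's test (Sect. B.4) if $p(x)=\alpha$. Hence $v_n\le v$ eventually, and Theorem 5.1(a) gives strong consistency.

If the series diverges, take $\mathbf X=\{0\}$ and $p(0)=\alpha$. By the same test, (3) is almost surely infeasible infinitely often. □

*Proof of the claim in Example 6.2* Let $D_k:=n\big(\max_ip_n(x_{k,i})-p_n(0)\big)$. Replacing one scenario changes $D_k$ by at most $2$, and only if the old or the new scenario has $\kappa=k$. By the Efron–Stein inequality, $\operatorname{Var}D_k\le4n2^{-k}$. The standard deviations of the $D_k$ therefore sum to $O(\sqrt n)$.

We also have $\mathbb ED_k\ge0$ and $\mathbb Ep_n(0)=1/2$. Thus, for every $k$ with $2^{-k+1}\le\delta$,
$$\mathbb ED_k\le n\,e_n(0,\delta)\le\sup_j\mathbb ED_j+O(\sqrt n).$$

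Let $\nu$ be the number of scenarios with $\kappa=k$. Then $\mathbb ED_k=\mathbb E\max_{i\le J_k}(B_i-\nu/2)$, where, given $\nu$, the $B_i$ are independent binomial variables with parameters $\nu$ and $1/2$. The sub-Gaussian bound for a maximum and Jensen's inequality give
$$\mathbb ED_k\le\min\Big\{n2^{-k-1},\ \sqrt{n2^{-k}(\log J_k)/2}\Big\}.$$
We use the first bound for $k>\log_2n$. For the other $k$ we use the second, with $2^{-k}\log J_k\le\lambda^2\log k+1$. This yields $\sup_k\mathbb ED_k\le(1+o(1))\lambda n\ell_n/2$.

For the reverse inequality, take $k=\lfloor(\log_2n)/4\rfloor$. Then $\nu/(n2^{-k})\to1$ in probability, $\log J_k\to\infty$ and $\log J_k=o(n2^{-k})$. We use the binomial moderate deviation estimate
$$\mathbb P\{B_1-\nu/2\ge z\sqrt\nu/2\mid\nu\}=e^{-(1+o(1))z^2/2},\qquad z\to\infty,\quad z=o(\sqrt\nu).$$
It shows that, with probability tending to one, the maximum is at least $(1-o(1))\sqrt{n2^{-k}(\log J_k)/2}$. This quantity is asymptotic to $\lambda n\ell_n/2$. The negative part of the maximum has expectation at most $\sqrt n$.

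Hence $e_n(0,\delta)\sim\lambda\ell_n/2$, and $r_n(\delta)=2e_n(0,\delta)\sim\lambda\ell_n$. □

## Appendix B: Some Probabilistic Tools

### B.1 Measurability

If $U$ is compact, the projection on $\mathbf Y^n$ of a set in $\mathcal B(U)\otimes\mathcal Y^{\otimes n}$ is measurable for the completion of any probability on $\mathbf Y^n$ (see [17, Theorem III.23]). This gives the measurability of the unions, suprema and optimal values used above.

### B.2 Martingale Inequalities

Let $(X_i)_{i=0}^k$ be a martingale whose $i$th increment lies, conditionally on the past, in an interval of length $c_i$. Then
$$\mathbb P\Big\{\max_i(X_i-X_0)\ge u\Big\}\le\exp\Big(-2u^2\Big/\sum_ic_i^2\Big),$$
and the same holds for $-X_i$. The bounded differences inequality is a special case. It gives this bound for each tail of $F-\mathbb EF$, when $F$ is a function of independent variables that changes by at most $c_i$ when the $i$th variable is changed (see [18]).

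### B.3 A Lower Tail Bound for Poisson Samples

The following inequality is a case of a result of Wu [19]. We include a proof for completeness.

**Lemma B.1** *Let $Z$ be a symmetric measurable function of finite samples that vanishes on the empty sample. Suppose that adding a point $y$ increases $Z$ by an amount in $[0,\bar q(y)]$, where $\bar q\le1$ and $V:=\mathbb E\bar q(Y)^2>0$. If $\Pi$ is Poisson with mean $\nu$ and independent of $(Y_i)_i$, then $Z_\Pi:=Z(Y_1,\dots,Y_\Pi)$ satisfies*
$$\mathbb P\{Z_\Pi\le\mathbb EZ_\Pi-t\}\le\exp\big(-t^2/(2\nu V)\big),\qquad t\ge0 .$$

*Proof* Take $k>\nu$ independent slots. Each contains a draw from $\mathbb P$ with probability $\nu/k$ and is empty otherwise. Evaluate $Z$ on the occupied slots, and reveal the slots one at a time.

Given the past, the next martingale increment has the form $f-\mathbb Ef$. Here $f$ vanishes if the slot is empty and lies in $[0,\bar q(y)]$ if it contains $y$. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$,
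$$\mathbb Ee^{-\theta(f-\mathbb Ef)}\le e^{\theta^2\mathbb Ef^2/2}\le e^{\theta^2\nu V/(2k)},\qquad\theta\ge0 .$$
Hence $\mathbb Ee^{-\theta(Z-\mathbb EZ)}\le e^{\theta^2\nu V/2}$.

As $k\to\infty$, the number of occupied slots converges in law to $\Pi$ and is uniformly integrable. Since $Z$ lies between $0$ and this number, the bound passes to $Z_\Pi$. Markov's inequality with $\theta=t/(\nu V)$ ends the proof. □

### B.4 Feller's Test

Let $(\xi_i)_i$ be bounded, independent and identically distributed, with mean zero and variance one. Let $(\varphi_n)_n$ be positive and nondecreasing. The event that $\xi_1+\dots+\xi_n>\varphi_n\sqrt n$ for infinitely many $n$ has probability zero if $\sum_n\varphi_nn^{-1}e^{-\varphi_n^2/2}$ converges, and probability one otherwise [14].

## References

1. Seri, R., Choirat, C.: Scenario approximation of robust and chance-constrained programs. J. Optim. Theory Appl. **158**(2), 590–614 (2013)
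2. Wets, R.J.B.: Stochastic programs with chance constraints: Generalized convexity and approximation issues. In: Generalized Convexity, Generalized Monotonicity: Recent Results, pp. 61–74. Kluwer Academic, Dordrecht (1998)
3. Pagnoncelli, B.K., Ahmed, S., Shapiro, A.: Sample average approximation method for chance constrained programming: Theory and applications. J. Optim. Theory Appl. **142**(2), 399–416 (2009)
4. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. **19**(2), 674–699 (2008)
5. Vogel, S.: Universal confidence sets for solutions of optimization problems. SIAM J. Optim. **19**(3), 1467–1488 (2008)
6. Chernozhukov, V., Hong, H., Tamer, E.: Estimation and confidence regions for parameter sets in econometric models. Econometrica **75**(5), 1243–1284 (2007)
7. Tian, L., Royset, J.O.: Approximating Rockafellians mitigate distributional perturbations: Discontinuous integrands and chance-constrained applications. arXiv:2507.15801 (2025)
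8. Banholzer, D., Fliege, J., Werner, R.: On rates of convergence for sample average approximations in the almost sure sense and in mean. Math. Program. **191**, 307–345 (2022)
9. Nguyen, H.D., Westerhout, J., Guo, X.: On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153 (2026)
10. Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Am. Math. Soc. **360**, 6677–6693 (2008)
11. Artstein, Z., Wets, R.J.B.: Consistency of minimizers and the SLLN for stochastic programs. J. Convex Anal. **2**, 1–17 (1995)
12. Choirat, C., Hess, C., Seri, R.: A functional version of the Birkhoff ergodic theorem for a normal integrand: A variational approach. Ann. Probab. **31**(1), 63–92 (2003)
13. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
14. Feller, W.: The law of the iterated logarithm for identically distributed random variables. Ann. Math. **47**, 631–638 (1946)
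15. Mak, W.K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
16. Serfling, R.J.: Probability inequalities for the sum in sampling without replacement. Ann. Stat. **2**(1), 39–48 (1974)
17. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics, vol. 580. Springer, Berlin (1977)
18. McDiarmid, C.: Concentration. In: Probabilistic Methods for Algorithmic Discrete Mathematics, pp. 195–248. Springer, Berlin (1998)
19. Wu, L.: A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. Probab. Theory Relat. Fields **118**, 427–438 (2000)
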